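# THE VAPNIK–CHERVONENKIS INEQUALITY UNDER NEGATIVE REGRESSION DEPENDENCE, WITH SOME APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real random variables are called conditionally decreasing if each is stochastically nonincreasing in any set of the others. Negative regression dependence implies this property. It is shown that such variables satisfy the Vapnik–Chervonenkis inequality at the rate of independent observations. Over any countable class of Borel sets of dimension at most $d$, the empirical measure is within $K\sqrt{(d+x)/n}$ of its expectation with probability at least $1-e^{-x}$, where $K$ is universal. No stationarity, mixing, density or decay of covariances is assumed. A counterexample shows that negative association cannot replace the hypothesis. The proof rests on a bound for the Hellinger distance from independence by a single covariance. The results are applied to minimum distance estimation and to Glivenko–Cantelli classes.

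## 1. Introduction and Summary

Let $X_1,\ldots,X_n$ be real random variables (r.v.'s) with empirical measure $\mu_n$, and let $P_0$ be the average of their distributions. Many estimation procedures require that $\mu_n(A)$ be close to $P_0(A)$ simultaneously for all $A$ in a large class of sets. For independent r.v.'s and a class of Vapnik–Chervonenkis (VC) dimension $d$, the largest discrepancy is of order at most $\sqrt{d/n}$, with Gaussian tails (Vapnik and Chervonenkis (1971), Talagrand (1994), Haussler (1995)). The question considered here is whether negatively dependent observations do as well.

Roussas (1996) observed that the Bennett and Hoeffding inequalities hold for negatively associated (NA) r.v.'s, and he used this to study the minimum distance estimate of Yatracos (1985). That application treats the indicators $I_A(X_i)$ as NA. This is correct for half-lines, but the sets involved are arbitrary, and the step can then fail.

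The hypothesis adopted here is that each $X_j$ is stochastically nonincreasing in any set of the other r.v.'s. The main result, Theorem 5.2, asserts that under this hypothesis alone
$$P\Big(\sup_{A\in\mathcal C}|\mu_n(A)-P_0(A)|>K\sqrt{(d+x)/n}\Big)\le e^{-x},\qquad x>0, \tag{1.1}$$
for every countable class $\mathcal C$ of Borel sets of VC dimension at most $d$, where $d\ge1$ and $K$ is universal. Independent r.v.'s satisfy the hypothesis, so the order cannot be improved.

Uniform laws for VC classes are known under ergodicity, without rates (Adams and Nobel (2010)). Rates are known under absolute regularity (Yu (1994)) and under Dobrushin-type conditions (Dagan et al. (2019); arXiv:2612.24970). The last two conditions require weak dependence, whereas here each observation may be a function of the others. Hoeffding's (1963) comparison theorem covers sampling without replacement. Under negative regression in general, concentration is known for monotone sums (Dubhashi and Ranjan (1998)) and for Lipschitz functions of binary r.v.'s (Garbe and Vondrák (2018)). To our knowledge, (1.1) has not been obtained before under negative regression.

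An exponential inequality for each fixed set does not by itself give (1.1). Chaining stops at a class of sets of very small probability, and one must show that the sample cannot crowd into one of them. The usual symmetrization argument for this needs independence. A direct comparison of densities is also unavailable, since even two observations may have a singular joint distribution.

Section 2 contains the definition, examples and the counterexample. Section 3 is preparatory and supplies a Bernstein-type inequality for one function. The new tools come next. In Section 4, the Hellinger distance of a pair from independence is bounded by a covariance. In Section 5, this is used to show that, outside an event of exponentially small probability, every large subset of the sample contains many tuples which behave like independent ones. Inequality (1.1) follows. Section 6 treats minimum distance estimates and Glivenko–Cantelli classes. No attempt is made to obtain good constants.

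## 2. Conditionally Decreasing Random Variables

For $I\subset\{1,\ldots,n\}$, write $X_I=(X_i,\ i\in I)$.

**Definition 2.1.** The r.v.'s $X_1,\ldots,X_n$ are *conditionally decreasing* (CD) if, for every nonempty $I$ and every $j\notin I$, there are a version of the conditional distribution of $X_j$ given $X_I$, and a Borel set $S$ with $P(X_I\in S)=1$, such that
$$P(X_j>y\mid X_I=x)\ge P(X_j>y\mid X_I=x')$$
for all real $y$ and all $x,x'\in S$ with $x\le x'$ coordinatewise.

For two r.v.'s this is the negative regression dependence of Lehmann (1966), required in both directions. The negative regression of Dubhashi and Ranjan (1998) asks the same of vectors $X_J$ in place of $X_j$, and so implies CD. Examples include:

- samples drawn without replacement;
- nonsingular normal vectors with nonpositive correlations;
- independent log-concave r.v.'s conditioned on their sum (Efron (1965));
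- strongly Rayleigh binary r.v.'s (Borcea et al. (2009)).

**Remark 2.1.** For almost every $x_I$, the remaining r.v.'s are CD under their conditional distribution given $X_I=x_I$. Indeed, freeze $x_I$ in the version belonging to $j$ and $I\cup J$. For almost every $x_I$, the result is a version of the distribution of $X_j$ given $X_J$ under the conditional law, and the corresponding section of $S$ has conditional probability one.

**Counterexample** (NA does not suffice). Let $(G_1,\ldots,G_n)$ be centered normal with variances $n$ and covariances $-1$. Let $\theta\sim N(1/2,1)$ be independent of it, and set $G_i'=G_i+\theta$. For $i\ne j$, all covariances between $(G_i,G_i')$ and $(G_j,G_j')$ are nonpositive. Nondecreasing functions of two jointly normal vectors with nonpositive cross-covariances are nonpositively correlated (Joag-Dev et al. (1983)). Hence the identically distributed r.v.'s
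$$X_i=\lfloor G_i\rfloor+\lfloor\operatorname{median}(G_i,\,G_i',\,G_i+1)\rfloor$$
are NA. They are all even if $\theta\le0$ and all odd if $\theta\ge1$, and each of these events has probability above $0.3$. If $A$ is the set of odd integers, then $P(|\mu_n(A)-P_0(A)|\ge1/2)>0.3$ for every $n$. Thus (1.1) fails even for a single set.

From now on $X_1,\ldots,X_n$ are CD. It costs nothing to let sets depend on the index of the observation. Put
$$\Xi=\{1,\ldots,n\}\times\mathbb R,\qquad \xi_i=(i,X_i),\qquad N(B)=\#\{i:\xi_i\in B\},$$
and let $m(B)=\mathcal EN(B)$ and $\bar P=m/n$. All sets and functions are Borel.

## 3. A Bernstein-Type Inequality

Two lemmas are needed. The first uses a Perron–Frobenius argument, of a kind applied to order-dependent variables by Schriever (1983). Its conclusion is a form of spectral independence (Anari et al. (2020)); see Dikstein and Hopkins (2024) for concentration under such conditions. The second lemma adapts the trickle-down method of Oppenheim (2018), in the continuous form of Anari et al. (2024) and Chen et al. (2025).

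Let $\mathcal H_0$ consist of all $a\in L^2(m)$ with $\mathcal Ea(\xi_i)=0$ for each $i$. Define on $\mathcal H_0$ the bounded self-adjoint operator
$$(Ta)(i,x)=\sum_{j\ne i}\mathcal E[a(\xi_j)\mid X_i=x].$$

**Lemma 3.1.** *$\|T\|\le1$. Consequently $\operatorname{Var}\sum_ia(\xi_i)\le2\int a^2dm$ for all $a\in L^2(m)$.*

**Proof.** For $a\in\mathcal H_0$, we have $\|a\|^2+\langle Ta,a\rangle=\operatorname{Var}\sum_ia(\xi_i)\ge0$. So the spectrum of $T$ lies in $[-1,\infty)$.

Let $\mathcal K$ be the cone of those $a\in\mathcal H_0$ for which each $a(i,\cdot)$ has a bounded nondecreasing version. By the CD property, $-T$ maps $\mathcal K$ into itself. By Chebyshev's inequality for monotone functions, any two members of $\mathcal K$ have a nonnegative inner product. Thus $\langle T^ka,a\rangle\le0$ for $a\in\mathcal K$ and odd $k$.

The spectral measure $\sigma_a$ of $a$ therefore satisfies $\int_{(1,\infty)}\lambda^k\sigma_a(d\lambda)\le\|a\|^2$ for all odd $k$, whence $\sigma_a(1,\infty)=0$. The spectral projection of $(1,\infty)$ annihilates $\mathcal K$, whose span is dense, so it is zero. The variance bound follows by centering. ∎

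Call a positive function $z$ on $\mathbb R$ *moderate* if $\sup z\le\frac32\inf z$.

**Lemma 3.2.** *Let $z_1,\ldots,z_n$ be moderate, and let a tilde refer to the probability measure with density proportional to $\prod_iz_i(X_i)$. Then*
$$\widetilde{\operatorname{Var}}\sum_ia(\xi_i)\le4\sum_i\tilde{\mathcal E}a^2(\xi_i),\qquad a\in L^2(m). \tag{3.1}$$

**Proof.** After rescaling, $z_i(x)=1+h(i,x)$ with $0\le h\le1/2$. For $0\le t\le1$, set $w_i=1+th(\xi_i)$, $\kappa=1/(1-th)$, and
$$Z=\mathcal E\prod_lw_l,\qquad Z_1(a)=\sum_i\mathcal E\Big[a(\xi_i)\prod_{l\ne i}w_l\Big],\qquad Z_2(a,b)=\sum_{i\ne j}\mathcal E\Big[a(\xi_i)b(\xi_j)\prod_{l\ne i,j}w_l\Big].$$
Consider the symmetric bilinear form on $L^2(m)$
$$Q_t(a,b)=Z_1(\kappa ab)-Z_2(a,b)+Z_1(a)Z_1(b)/Z.$$
We show by induction on $n$ that $Q_t(a,a)\ge0$ for all CD r.v.'s and all $h$, $t$, $a$. For $n=0$ the form vanishes.

A superscript $v=(i,x)$ will indicate the same quantities for the other $n-1$ r.v.'s, conditionally on $X_i=x$. By Remark 2.1 and the induction hypothesis, $Q_t^v\ge0$ for $m$-almost every $v$. Fix $a$, and put $y(v)=Z_1^v(a)/Z^v-Z_1(a)/Z$. Conditioning on one variable gives
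$$Q_t(a,b)=\int b\,(\kappa a-y)\,Z^v\,m(dv). \tag{3.2}$$

The $t$-derivatives of $Z$, $Z_1(a)$ and $Z_2(a,a)$ are the integrals of $Z^v$, $Z_1^v(a)$ and $Z_2^v(a,a)$ against $h\,dm$. Also $\dot\kappa=h\kappa^2$. Hence
$$\frac d{dt}Z_1(\kappa a^2)=\int h\,[Z_1^v(\kappa a^2)+\kappa^2a^2Z^v]\,dm,\qquad \frac d{dt}\frac{Z_1(a)^2}Z=\int h\Big[\frac{Z_1^v(a)^2}{Z^v}-y^2Z^v\Big]dm .$$
Define $\Lambda_ta=h(\kappa a+y)$. By (3.2),
$$\dot Q_t(a,a)=\int h\,Q_t^v(a,a)\,dm+\int h(\kappa^2a^2-y^2)Z^v\,dm\ \ge\ Q_t(a,\Lambda_ta).$$

The quantities $Z^v\ge1$ and $Z_1^v(a)$ are polynomials in $t$ whose coefficients are conditional expectations. It follows that $\Lambda_t$ is a bounded linear operator on $L^2(m)$, norm-continuous in $t$. Given $t_0$ and $a$, solve $\dot a_t=-\frac12\Lambda_ta_t$ with $a_{t_0}=a$. By the last display, $Q_t(a_t,a_t)$ is nondecreasing. At $t=0$ it equals $2\int a_0^2dm-\operatorname{Var}\sum_ia_0(\xi_i)$, which is nonnegative by Lemma 3.1. This completes the induction.

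Finally, apply $Q_1\ge0$ to $(1+h)a$ and divide by $Z$. The result is
$$\widetilde{\operatorname{Var}}\sum_ia(\xi_i)\le\sum_i\tilde{\mathcal E}\Big[\frac{2a^2(\xi_i)}{1-h(\xi_i)}\Big],$$
which implies (3.1). ∎

**Proposition 3.1.** *Let $|g|\le1$ on $\Xi$, and set $S=\sum_ig(\xi_i)-\int g\,dm$ and $\sigma^2=\int g^2dm$. Then*
$$\mathcal Ee^{\lambda S}\le e^{4\lambda^2\sigma^2},\qquad|\lambda|\le1/5, \tag{3.3}$$
$$P\big(|S|>4\sigma\sqrt x+10x\big)\le2e^{-x},\qquad x>0. \tag{3.4}$$

**Proof.** We first show that moderate functions satisfy
$$\mathcal E\prod_iz_i(X_i)\le\prod_i[\mathcal Ez_i^4(X_i)]^{1/4}. \tag{3.5}$$
Normalize so that $\mathcal Ez_i^4(X_i)=1$. For $0\le t\le1$, let
$$u_i=\tfrac14\log\big[1+t(z_i^4-1)\big],\qquad \psi(t)=\log\mathcal E\exp\sum_iu_i(X_i).$$
Each $e^{u_i}$ is moderate, and $\ddot u_i=-4\dot u_i^2$. By (3.1),
$$\psi''=\widetilde{\operatorname{Var}}\sum_i\dot u_i-4\sum_i\tilde{\mathcal E}\dot u_i^2\le0 .$$
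Since $\psi(0)=\psi'(0)=0$, we obtain $\psi(1)\le0$, which is (3.5).

Now take $z_i=e^{\lambda g(i,\cdot)}$, which is moderate because $e^{2/5}<3/2$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ then gives (3.3). For $\sigma>0$, Markov's inequality with $\pm\lambda=\min\{1/5,\sqrt x/(2\sigma)\}$ gives (3.4). ∎

In particular, (3.3) with $g=I_B$ and $\lambda=1/5$ yields
$$m(B)\le t/20\quad\Longrightarrow\quad P(N(B)\ge t/4)\le e^{-t/20+0.36\,t/20}\le e^{-t/32}. \tag{3.6}$$

## 4. A Covariance Bound for the Hellinger Distance

For probability measures, write $H^2(\alpha,\beta)=\int(\sqrt{d\alpha}-\sqrt{d\beta})^2$. Let $H_{ij}^2$ be this quantity for the joint distribution of $(X_i,X_j)$ and the product of its marginals.

The next lemma is proved by sliding a paraboloid under a graph, as in the Alexandrov–Bakelman–Pucci estimate (see Savin (2007)). The paraboloid is chosen so that the resulting Jacobian is bounded by the square root of a density.

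**Lemma 4.1.** *Let $g$ be smooth near $[0,1]^2$, and let $\rho>0$. Suppose that, on this square,*
$$g_{uu}\le0,\qquad g_{vv}\le0,\qquad c:=1-g_{uv}\ge0,\qquad |g_u|\le\rho,\qquad |g_v|\le\rho.$$
*Then $\int_{[0,1]^2}\sqrt c\ge1-12\rho$.*

**Proof.** We may assume $\rho<1/6$. The matrix
$$M=\begin{pmatrix}3/2&1/2\\1/2&3/2\end{pmatrix}$$
has eigenvalues $1$ and $2$. Let $\Gamma$ be the set of points of the square where $M+\nabla^2g$ is nonnegative definite. On $\Gamma$, the diagonal entries of this matrix lie in $[0,3/2]$, and the off-diagonal entry is $3/2-c$. Hence
$$0\le\det(M+\nabla^2g)\le\tfrac94-(\tfrac32-c)^2=c(3-c)\le2\sqrt c .$$
The last inequality follows from $(\sqrt c-1)^2(\sqrt c+2)\ge0$. Thus the map $\Psi(z)=z+M^{-1}\nabla g(z)$ has Jacobian between $0$ and $\sqrt c$ on $\Gamma$.

For $p\in[3\rho,1-3\rho]^2$, let $z$ minimize $\frac12\langle M(z-p),z-p\rangle+g(z)$ over the unit square. Comparison with the value at $p$ gives $\frac12|z-p|^2\le\sqrt2\rho|z-p|$. So $|z-p|<3\rho$, and $z$ is an interior point. The first and second order conditions show that $\Psi(z)=p$ and $z\in\Gamma$. By the area formula,
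$$(1-6\rho)^2\le|\Psi(\Gamma)|\le\int_\Gamma\sqrt c .\qquad∎$$

Let $F_i$ be the distribution function of $X_i$, and let $\zeta_1,\ldots,\zeta_n$ be independent uniform r.v.'s, independent of the sample. The randomized ranks
$$U_i=F_i(X_i-)+\zeta_i[F_i(X_i)-F_i(X_i-)]$$
are uniform on $(0,1)$, and $X_i=F_i^{-1}(U_i)$ almost surely. Put $\ell(u)=\log[u/(1-u)]$.

**Theorem 4.1.** *For CD r.v.'s and $i\ne j$,*
$$H_{ij}^2\le-200\operatorname{Cov}(\ell(U_i),\ell(U_j)). \tag{4.1}$$
*Consequently,*
$$\sum_{i\ne j}H_{ij}^2\le660\,n. \tag{4.2}$$

**Remark 4.1.** The first power of the covariance in (4.1) cannot be raised. Mix the distribution of $(U,1-U)$, with weight $p$, with that of two independent uniform r.v.'s. The mixture is CD, and both sides of (4.1) are of order $p$.

**Proof of Theorem 4.1.** Set $R(u,v)=uv-P(U_i\le u,\,U_j\le v)$. The function $\chi(y)=P(U_j\le v\mid X_j=y)$ is nonincreasing, so
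$$P(U_j\le v\mid U_i=u)=\mathcal E[\chi(X_j)\mid X_i=F_i^{-1}(u)]$$
is nondecreasing in $u$ outside a null set. Therefore $R$ is concave in $u$, and likewise in $v$. It is continuous and vanishes on the boundary of the unit square. It follows that $R\ge0$ and, almost everywhere,
$$|R_u|\le\frac R{\min(u,1-u)},\qquad|R_v|\le\frac R{\min(v,1-v)}. \tag{4.3}$$
The distribution of $(U_i,U_j)$ is the measure $1-R_{uv}$. Let $c$ be the density of its absolutely continuous part.

Divide $(0,1)$ into the intervals $[2^{-k-1},2^{-k}]$, $k\ge1$, and their reflections about $1/2$. Let $S=I\times J$ be a product of two of them. Convolve $R$ with a smooth radial probability density of small radius $\delta$, obtaining $R^\delta$. Near $S$, this function is concave in each variable and $c^\delta=1-R^\delta_{uv}\ge0$.

Map the unit square affinely onto $S$, and let $g$ be $R^\delta/|S|$ in the new coordinates. The mixed derivative is unchanged. We have $|I|\le\min(u,1-u)$ on $I$, and similarly for $J$. By (4.3), Lemma 4.1 therefore applies with any $\rho>\max_SR/|S|$, once $\delta$ is small enough.

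As $\delta\to0$, $c^\delta\to c$ almost everywhere, and $\sqrt{c^\delta}$ is bounded in $L^2(S)$. So $\int_S\sqrt{c^\delta}\to\int_S\sqrt c$, and
$$\int_S(1-\sqrt c)\le12\max_SR. \tag{4.4}$$

A nonnegative concave function on $[0,1]$ varies by a factor of at most $2$ on $I$. Hence $\max_SR\le4\min_SR$. Also $\int_I\ell'\ge\log2$, and the same holds for $J$. Summing (4.4) over all rectangles gives
$$2\Big(1-\int\sqrt c\Big)\le\frac{96}{(\log2)^2}\iint R(u,v)\,\ell'(u)\ell'(v)\,du\,dv .$$
The constant is less than $200$. By Hoeffding's covariance formula (Lehmann (1966)), the double integral equals $-\operatorname{Cov}(\ell(U_i),\ell(U_j))$. The left side is the squared Hellinger distance of $(U_i,U_j)$ from independence, and it does not increase under the map $(F_i^{-1},F_j^{-1})$. This proves (4.1).

Finally, $\operatorname{Var}\ell(U_i)=\pi^2/3$ and $\operatorname{Var}\sum_i\ell(U_i)\ge0$. So the covariances in (4.1), summed over $i\ne j$, add up to at least $-n\pi^2/3$. This gives (4.2). ∎

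## 5. Uniform Exponential Inequalities

Some further notation is required. A *$k$-tuple* is a sequence $\tau=((i_1,x_1),\ldots,(i_k,x_k))$ of points of $\Xi$ with distinct indices. It is a *sample tuple* if $x_l=X_{i_l}$ for all $l$. Appending a point $v$ to $\tau$ gives the tuple $\tau v$.

Let $P_\tau$ denote the conditional distribution given $X_{i_1}=x_1,\ldots,X_{i_k}=x_k$, and let
$$m_\tau(B)=\sum_{j\notin\{i_1,\ldots,i_k\}}P_\tau(\xi_j\in B).$$
Let $m^{(k)}(W)$ be the expected number of sample $k$-tuples in $W$. Then
$$m^{(k+1)}(d\tau\,dv)=m^{(k)}(d\tau)\,m_\tau(dv). \tag{5.1}$$
Statements about tuples hold outside $m^{(k)}$-null sets, which almost surely contain no sample tuple. By Remark 2.1, the results of Sections 3 and 4 apply under $P_\tau$.

Let $r_\tau(v)$ be a jointly measurable density, with respect to $m_\tau$, of the absolutely continuous part of $m$. Thus $r_\tau\,m_\tau\le m$. Define
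$$f_\tau=(1-\sqrt{r_\tau})_+,\qquad\Phi(\tau)=\int f_\tau^2\,dm_\tau=\int(\sqrt{dm_\tau}-\sqrt{dm})_+^2 .$$
The quantity $\Phi(\tau)$ measures the excess of $m_\tau$ over $m$, including any singular part. It vanishes for the empty tuple.

**Lemma 5.1.** *For a $k$-tuple $\tau$, there are jointly measurable functions $L_\tau(v)$ and $D_\tau(v)\ge0$ such that*
$$\Phi(\tau v)\le\Phi(\tau)+L_\tau(v)+D_\tau(v) \tag{5.2}$$
*and*
$$\int L_\tau\,dm_\tau=0,\qquad\int L_\tau^2\,dm_\tau\le\Phi(\tau),\qquad\int D_\tau\,dm_\tau\le660(n-k). \tag{5.3}$$

**Proof.** Let $P_\tau^j$ be the distribution of $\xi_j$ under $P_\tau$. With sums extending over the indices $j$ absent from $\tau v$, put
$$L_\tau(v)=\sum_j\int f_\tau\,d(P_{\tau v}^j-P_\tau^j),\qquad D_\tau(v)=\sum_jH^2(P_{\tau v}^j,P_\tau^j).$$
The function $L_\tau$ is obtained by centering $f_\tau$ in each coordinate and applying the operator $T$ belonging to $P_\tau$. So the first two relations in (5.3) follow from Lemma 3.1. The integral of $D_\tau$ is the sum in (4.2), computed under $P_\tau$. This gives the third.

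Let $a,b,b'$ be densities of $m,m_\tau,m_{\tau v}$ with respect to their sum. Almost everywhere,
$$(\sqrt{b'}-\sqrt a)_+^2\le(\sqrt b-\sqrt a)_+^2+f_\tau\,(b'-b)+(\sqrt{b'}-\sqrt b)^2. \tag{5.4}$$
If $b\le a$, the left side is at most the last term, and $f_\tau(b'-b)\ge0$ because either $f_\tau=0$ or $b=0$. If $b>a$, then $f_\tau=1-\sqrt{a/b}$, and (5.4) follows from the identity
$$(\sqrt{b'}-\sqrt a)^2-(\sqrt b-\sqrt a)^2-f_\tau\,(b'-b)=\sqrt{a/b}\,(\sqrt{b'}-\sqrt b)^2 .$$
Integrating (5.4) over the lines $\{j\}\times\mathbb R$ with $j$ absent from $\tau v$ gives (5.2). ∎

The following comparison with independent sampling takes the place of symmetrization. It requires no structure of the set $W$.

**Theorem 5.1.** *Let $X_1,\ldots,X_n$ be CD. Let $0<t\le n$, let $s$ be an integer with $1\le s\le10^{-8}t^2/n$, and let $W\subset\Xi^s$. Denote by $E$ the event that, for some set $J$ of at least $t$ indices, every sample $s$-tuple with indices in $J$ belongs to $W$. Then*
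$$P(E)\le(16n/t)^s\,\bar P^{\otimes s}(W)+e^{-t/64}. \tag{5.5}$$

**Proof.** Put $\Delta=26400\,n/t$, and let
$$B_\tau=\{v:\ r_\tau(v)<1/4,\ \text{ or }\ L_\tau(v)>\Delta,\ \text{ or }\ D_\tau(v)>\Delta\}.$$
Call $(v_1,\ldots,v_k)$ *good* if $v_l\notin B_{(v_1,\ldots,v_{l-1})}$ for each $l$. The empty tuple is good.

*Good tuples are dominated by independent ones.* Outside $B_\tau$ we have $m_\tau\le4m$. Repeated use of (5.1) shows that
$$\mathcal E\,\#\{\text{good sample }s\text{-tuples in }W\}\le(4n)^s\,\bar P^{\otimes s}(W). \tag{5.6}$$

*Good tuples can usually be extended.* Let $\tau$ be a good $k$-tuple with $k<s$. By (5.2), $\Phi(\tau)\le2s\Delta$. Where $r_\tau<1/4$, we have $f_\tau>1/2$. So Markov's inequality and (5.3) give
$$m_\tau(B_\tau)\le4\Phi(\tau)+\frac{\Phi(\tau)}{\Delta^2}+\frac{660\,n}\Delta\le10s\Delta+\frac t{40}\le\frac t{20}.$$
Call a good sample tuple $\tau$ *blocked* if at least $t/4$ of the remaining sample points lie in $B_\tau$. Let $M_k$ be the number of blocked $k$-tuples. Applying (3.6) under $P_\tau$, we obtain $\mathcal EM_k\le n^ke^{-t/32}$.

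Let $E'$ be the event that $M_k\ge\frac12(t/4)^k$ for some $0\le k<s$. Since $4n/t\ge4$,
$$P(E')\le2\sum_{k<s}(4n/t)^ke^{-t/32}\le(4n/t)^se^{-t/32}\le e^{4ns/t-t/32}\le e^{-t/64}.$$

*Counting.* Suppose that $E$ occurs and $E'$ does not, and fix a set $J$ as in the definition of $E$. Let $G_k$ be the number of good sample $k$-tuples with indices in $J$, so that $G_0=1$. For $k<s$, such a tuple that is not blocked has at least $t-s-t/4\ge t/2$ good extensions within $J$. Hence
$$G_{k+1}\ge(t/2)(G_k-M_k).$$
By induction, $G_k\ge(t/4)^k$ for all $k\le s$. In particular, $W$ contains at least $(t/4)^s$ good sample $s$-tuples. By (5.6) and Markov's inequality, this has probability at most the first term in (5.5). ∎

For VC classes, that term is estimated by the classical double sampling argument.

**Lemma 5.2.** *Let $0<\varepsilon\le1$ and $d\ge1$. Let $\mathcal D$ be a countable class of sets with $\bar P(D)\le10^{-6}\varepsilon^2$ for all $D\in\mathcal D$. Suppose that $\mathcal D$ picks out at most $(ek/d)^{2d}$ subsets from any $k\ge d$ points. Then, for integers $s\ge4d$,*
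$$\bar P^{\otimes s}\Big(\bigcup_{D\in\mathcal D}D^s\Big)\le2\Big(\frac\varepsilon{16e}\Big)^s.$$

**Proof.** Let $q=\lceil(650/\varepsilon)^2\rceil$, so that $\bar P(D)\le1/(2q)$. Let $Y_1,\ldots,Y_{sq}$ be independent with distribution $\bar P$. If some $D$ contains $Y_1,\ldots,Y_s$, choose the first such $D$. With conditional probability at least $1/2$, it contains at most $s$ of the other $Y$'s.

The required probability is thus at most twice the probability that some set $\{l:Y_l\in D\}$ contains $\{1,\ldots,s\}$ and has at most $2s$ elements. Permuting the $Y$'s at random, we obtain the bound
$$2\Big(\frac{esq}d\Big)^{2d}\binom{2s}s\Big/\binom{sq}s\le2\,e^{2s}q^{s/2}\Big(\frac2q\Big)^s\le2\Big(\frac{2e^2\varepsilon}{650}\Big)^s .$$
Here we used $(es/d)^d\le e^s$ and $2d\le s/2$. Since $32e^3<650$, the lemma follows. ∎

The main result can now be established.

**Theorem 5.2.** *There is a universal constant $K$ with the following property. Let $X_1,\ldots,X_n$ be CD, and let $\mathcal C$ be a countable class of Borel subsets of $\Xi$ of VC dimension at most $d$, where $d\ge1$. Then, for every $x>0$,*
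$$P\Big(\sup_{C\in\mathcal C}|N(C)-m(C)|>K\sqrt{n(d+x)}\Big)\le e^{-x}. \tag{5.7}$$

**Remark 5.1.** Sets of the form $\{1,\ldots,n\}\times A$ give (1.1), and half-lines give a Dvoretzky–Kiefer–Wolfowitz inequality with unspecified constants. Taking inverse images does not increase VC dimension. So the theorem also covers observations $\varphi_i(X_i)$ in any measurable space, with no monotonicity required of the maps $\varphi_i$.

**Proof of Theorem 5.2.** Put $u=4\cdot10^8(d+x)$ and $\varepsilon=\sqrt{u/n}$. If $\varepsilon>1$, the assertion is trivial for $K\ge2\cdot10^4$. So assume $\varepsilon\le1$. Let $J$ be the least integer with $2^{-J}\le\varepsilon/1000$.

For $0\le j\le J$, choose a $4^{-j}$-net of $\mathcal C$ in the pseudometric $\bar P(C\triangle C')$. By Haussler (1995), a $\delta$-net exists with at most $e(d+1)(2e/\delta)^d$ members, for $0<\delta\le1$. So the $j$-th net may be taken to have at most $e^{4d(j+1)}$ members. Let $C_j$ be a member nearest to $C$, and set $C_{-1}=\emptyset$.

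As $C$ varies, there are at most $e^{8d(j+1)}$ functions $g_j=I_{C_j}-I_{C_{j-1}}$. Each satisfies $|g_j|\le1$ and $\int g_j^2dm\le5n4^{-j}$. Apply (3.4) to each of them with $2(j+1)u$ in place of $x$. Since $8d\le u$, all the resulting bounds hold outside an event of probability at most $2\sum_{j\ge0}e^{-(j+1)u}\le4e^{-u}$.

Now $\sqrt{nu}=n\varepsilon$, and $u=n\varepsilon^2\le2000\,n\varepsilon2^{-j}$ for $j\le J$. Summation over $j$ therefore gives, outside that event,
$$\sup_C|N(C_J)-m(C_J)|\le\sum_{j=0}^J\Big[4\sqrt{10(j+1)}\,2^{-j}n\varepsilon+20(j+1)u\Big]\le K_0\,n\varepsilon, \tag{5.8}$$
with $K_0$ universal.

It remains to treat the class $\mathcal D=\{C\triangle C_J:C\in\mathcal C\}$. Its members have $\bar P$-measure at most $4^{-J}\le10^{-6}\varepsilon^2$. By Sauer's lemma, $\mathcal C$ picks out at most $(ek/d)^d$ subsets from $k\ge d$ points, so $\mathcal D$ satisfies the hypotheses of Lemma 5.2. Apply Theorem 5.1 with
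$$t=n\varepsilon,\qquad s=\lfloor4(d+x)\rfloor,\qquad W=\bigcup_{D\in\mathcal D}D^s .$$
Together with Lemma 5.2, this yields
$$P\Big(\sup_{D\in\mathcal D}N(D)\ge n\varepsilon\Big)\le2e^{-s}+e^{-n\varepsilon/64}. \tag{5.9}$$

Also $m(D)\le n\varepsilon$ for $D\in\mathcal D$. By (5.8) and (5.9), the supremum in (5.7) is at most $(K_0+2)n\varepsilon$ outside an event of probability at most
$$4e^{-u}+2e^{-3-4x}+e^{-u/64}\le e^{-x}.$$
Here we used $s\ge3+4x$ and $n\varepsilon\ge u$. Thus (5.7) holds with $K=2\cdot10^4(K_0+2)$. ∎

## 6. Some Applications

We return to the estimation problem of the Introduction. Let $\mathcal P$ be a countable family of probability measures on $\mathbb R$, with densities with respect to a $\sigma$-finite measure. A dominated family is separable in total variation, so an uncountable one may be replaced by a countable dense subfamily.

Let $\mathcal Y$ consist of the sets $\{q>q'\}$, where $q,q'$ range over these densities. Write
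$$\|Q-Q'\|=\sup_A|Q(A)-Q'(A)|,\qquad\|Q-Q'\|_{\mathcal Y}=\sup_{A\in\mathcal Y}|Q(A)-Q'(A)|.$$
The minimum distance estimate $\hat P_n$ is the first member of $\mathcal P$, in a fixed enumeration, that comes within $1/n$ of $\inf_{Q\in\mathcal P}\|Q-\mu_n\|_{\mathcal Y}$.

**Theorem 6.1.** *Let $X_1,\ldots,X_n$ be CD, and let $\mathcal Y$ have VC dimension at most $d$, where $d\ge1$. Then, for every $x>0$, with probability at least $1-e^{-x}$,*
$$\|\hat P_n-P_0\|\le3\inf_{Q\in\mathcal P}\|Q-P_0\|+3K\sqrt{(d+x)/n}.$$

**Proof.** The argument is that of Yatracos (1985) and Devroye and Lugosi (2001). For $Q\in\mathcal P$,
$$\|\hat P_n-Q\|=\|\hat P_n-Q\|_{\mathcal Y}\le2\|Q-\mu_n\|_{\mathcal Y}+\frac1n\le2\|Q-P_0\|+2\|\mu_n-P_0\|_{\mathcal Y}+\frac1n .$$
Add $\|Q-P_0\|$, take the infimum over $Q$, and use (1.1). ∎

Suppose that $P_0$ belongs to a model covered by $N_n\ge2$ balls of radius $a_n$, and let $\mathcal P$ consist of their centers. Then one may take $d=\lceil2\log_2N_n\rceil$, and the error is of order $a_n+\sqrt{(\log N_n)/n}$. This is the rate stated in Theorem 5.1 of Roussas (1996), obtained here for CD observations.

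Theorem 6.1 also applies to models that are not totally bounded. For a $k$-parameter exponential family containing $P_0$, for example, one may take $d=k+1$. The rate is then $\sqrt{k/n}$ over the entire parameter space.

The last result requires no assumption on VC dimension.

**Theorem 6.2.** *Let $X_1,\ldots,X_n$ be CD, and let $\mathcal F$ be a countable class of Borel functions from $\Xi$ to $[0,1]$. Let $Y_1,Y_2,\ldots$ be independent with distribution $\bar P$. Then, for $1\le k\le n$,*
$$\mathcal E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^nf(\xi_i)-\int f\,d\bar P\Big|\le\mathcal E\sup_{f\in\mathcal F}\Big|\frac1k\sum_{l=1}^kf(Y_l)-\int f\,d\bar P\Big|+53\sqrt{k/n}.$$

**Proof.** Draw $\eta_1,\ldots,\eta_k$ without replacement from $\xi_1,\ldots,\xi_n$, and let $\tau_l=(\eta_1,\ldots,\eta_l)$. Given $\tau_l$, the point $\eta_{l+1}$ has distribution $m_{\tau_l}/(n-l)$. By Lemma 5.1, $\mathcal E\Phi(\tau_l)\le660\,l$.

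For any set $B$ and any tuple $\tau$,
$$m_\tau(B)-m(B)\le\int(1-r_\tau)_+\,dm_\tau\le2\int f_\tau\,dm_\tau\le2\sqrt{n\Phi(\tau)} .$$
Hence the total variation distance between $m_{\tau_l}/(n-l)$ and $\bar P$ is at most $l/n+2\sqrt{\Phi(\tau_l)/n}$. For $l<k$, its expectation is at most $53\sqrt{k/n}$.

Successive maximal couplings now produce independent $Y_l$ with distribution $\bar P$ and with $P(\eta_l\ne Y_l)\le53\sqrt{k/n}$. By Jensen's inequality, the left side of the assertion is at most the corresponding expectation for $\eta_1,\ldots,\eta_k$. Replacing each $\eta_l$ by $Y_l$ completes the proof. ∎

Consider a sequence of identically distributed r.v.'s whose initial segments are CD. Letting first $n$ and then $k$ tend to infinity in Theorem 6.2 shows that every countable, uniformly bounded Glivenko–Cantelli class for their common distribution remains one, in the sense of convergence in mean.

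The method does not give the rate of independent sampling for arbitrary classes in Theorem 6.2, nor a version of (5.7) sensitive to the variances of the sets. These questions are left open.
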